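\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, enumitem, hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PSPACE}{\textsf{PSPACE}}

\title{Why the Classifier Learned by Hinge-Loss SGD\\ Is \PSPACE-Hard to Predict}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online gradient descent on the hinge loss can simulate polynomial-space computation when the examples arrive in a prescribed order. We show that no control over the order is needed. For every step size, we construct linearly separable data in the unit ball and a test point such that training from zero, in every order, ends with the same test label, and deciding this label is \PSPACE-complete. The result covers independent sampling, random reshuffling, and the classical perceptron. For the perceptron, it is hard even to approximate the final weight vector within a constant angle. We also prove hardness for the iterates of Pegasos on strongly convex objectives with bounded integer data. Unless $\textsf{NP}=\PSPACE$, the implicit bias of the hinge loss therefore has no efficiently verifiable description, in contrast with the maximum-margin bias of the logistic loss.
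\end{abstract}

\section{Introduction}
\label{sec:intro}

Stochastic gradient descent (SGD) on the hinge loss is one of the oldest methods for training a classifier. It includes the perceptron \cite{Rosenblatt} and, with regularization, the Pegasos algorithm \cite{Pegasos}. On linearly separable data the unregularized method stops after finitely many updates \cite{Novikoff}, but this does not say which separator it returns. For the smooth logistic loss the corresponding question has a simple answer. Gradient descent converges in direction to the maximum-margin separator \cite{Soudry}, and so does SGD with small steps on almost every separable dataset \cite{Nacson}. That separator can be computed in polynomial time.

By the \emph{prediction problem} we mean the task of determining, by any means, the label that the trained classifier gives to a test point. The closest earlier result is due to Chatziafratis, Roughgarden and Wang \cite{CRW}. They proved that it is \PSPACE-hard to decide whether online gradient descent on the hinge loss ever makes a given weight positive. Their work follows similar theorems for the simplex and $k$-means methods \cite{APR,FS,RW}. Their reduction presents the examples in a fixed cyclic order, which serves as the program counter. This leaves open whether the stochastic method has the same power, and whether hardness persists for the final classifier of a convergent run. The universality theorem of Abbe and Sandon \cite{AS} does concern SGD, but it emulates polynomial-time learners with a specially built nonconvex network and initialization.

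We answer both questions affirmatively. Specifically, we prove that:
\begin{enumerate}[label=(\roman*), leftmargin=*]
\item for every step size, the prediction problem is \PSPACE-complete on separable data in the unit ball, from zero initialization, even when all example orders give the same label (Theorem~\ref{thm:label});
\item for the perceptron, approximating the direction of any possible output within a constant angle is \PSPACE-hard (Theorem~\ref{thm:angle}); and
\item predicting a given iterate of Pegasos under independent sampling is \PSPACE-hard, with features in $\{-1,0,1,2\}$ and inverse-polynomial regularization (Theorem~\ref{thm:pegasos}).
\end{enumerate}

The mechanism is the jump of the gradient at the kink: an arbitrarily small margin violation triggers a full step. The difficulty is that every example is violated at initialization, so an arbitrary order can scramble the weights for exponentially many steps. We arrange for one slowly growing weight to tighten all the margin conditions. Near a critical value of this weight, the only available updates either lower an energy or execute a program, and every order is forced to complete the computation.

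Three ingredients are classical. Encoding machine steps as vector additions comes from Petri nets \cite{JLL}. Recovery from an arbitrary state is Dijkstra's self-stabilization \cite{Dijkstra}. Boundedness of the iterates is the perceptron cycling theorem \cite{BL}, studied quantitatively in \cite{AH}. We prove the versions that we need.

\section{Setup and Notation}
\label{sec:setup}

A labeled example $(x,y)$ with $y\in\{\pm1\}$ enters the algorithm only through $z=yx$, so a dataset is a finite list $Z$ of rational vectors. We consider the loss
\[
\ell(w;z)=\max\{0,\theta-\ip wz\},\qquad \theta\in\{0,1\}.
\]
For the hinge loss ($\theta=1$), an example is \emph{violated} if $\ip wz<1$. For the perceptron ($\theta=0$), it is violated if $\ip wz\le0$. Given a rational step size $\eta>0$, SGD starts from $w=0$ and performs the update
\[
w\leftarrow w+\eta z
\]
whenever the presented example $z$ is violated. Arithmetic is exact.

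A \emph{run} is a maximal sequence of such updates, and its \emph{output} is its last vector. Any schedule that presents every example infinitely often produces a run. This includes cyclic order, random reshuffling and, almost surely, independent sampling from any distribution with full support on $Z$.

Suppose that $\|z\|\le R$ and $\ip uz\ge\gamma>0$ for all $z\in Z$ and some unit vector $u$. After $t$ updates, $t\eta\gamma\le\|w\|$ and $\|w\|^2\le t(2\eta\theta+\eta^2R^2)$. This gives Novikoff's bound \cite{Novikoff},
\begin{equation}
\label{eq:novikoff}
t\le (R^2+2\theta/\eta)/\gamma^2 .
\end{equation}

Throughout, we fix a language in \PSPACE\ and an input string $\xi$. We put $\chi=1$ if $\xi$ belongs to the language and $\chi=-1$ otherwise. ``Polynomial'' means polynomial in the lengths of $\xi$ and $\eta$.

\section{A computation that survives every example order}
\label{sec:main}

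\subsection{A program that forgets its starting point}
\label{subsec:program}

A \emph{cyclic program} has $m$ registers with values in $\mathbb Z_3$ and a position $j\in\mathbb Z_P$, where $P\ge2$. The instruction at position $j$ consists of a set $S_j$ of three registers and a map $\varphi_j:\mathbb Z_3^{S_j}\to\mathbb Z_3^{S_j}$ that always changes all three:
\[
\varphi_j(\alpha)_l\ne\alpha_l\qquad\text{for all }\alpha\text{ and all }l\in S_j.
\]
One step applies $\varphi_j$ and advances the position to $j+1$.

Put $D=P+3m$. Split the coordinates of $\mathbb Z^D$ into a position block, with basis $e_j$, and one block for each register $l$, with basis $e_{l,0},e_{l,1},e_{l,2}$. A \emph{state} is a vector $\sigma\in\mathbb Z^D$ whose entries sum to one in each block. A \emph{configuration} is a state in $\{0,1\}^D$, and so specifies a position and a value for each register. The \emph{instruction vectors} are
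\begin{equation}
\label{eq:instr}
v=e_{j+1}-e_j+\sum_{l\in S_j}\big(e_{l,\varphi_j(\alpha)_l}-e_{l,\alpha_l}\big),
\qquad j\in\mathbb Z_P,\quad\alpha\in\mathbb Z_3^{S_j}.
\end{equation}
Each has four entries $+1$ and four entries $-1$. For a configuration $\sigma$, exactly one instruction vector satisfies $\sigma+v\in\{0,1\}^D$, namely the one whose $j$ and $\alpha$ agree with $\sigma$. Adding it performs one step of the program.

\begin{lemma}[A self-stabilizing program]
\label{lem:program}
In polynomial time one can construct a cyclic program with three output registers $o_1,o_2,o_3$ such that:
\begin{enumerate}[label=(\alph*), leftmargin=*]
\item for each register, there are two consecutive instructions that both add $1$ to it;
\item with $c=\sum_{i=1}^3(e_{o_i,1}-e_{o_i,2})$, every configuration $\sigma$ reached after at least $2^D$ steps, from any initial configuration, satisfies $\chi\ip c\sigma\ge1$.
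\end{enumerate}
\end{lemma}

\begin{proof}
Encode the configurations of a halting polynomial-space machine on input $\xi$ by $p$ bits, and let $y_0$ be the initial one. One machine step is computed by a polynomial-size circuit $G:\{0,1\}^p\to\{0,1\}^p$ that fixes halting configurations. We may assume that the first bit of $G^{2^p-1}(y_0)$ is $1$ exactly when $\chi=1$. Add a $p$-bit counter $k$ and a bit $o$, and consider the map
\begin{equation}
\label{eq:restart}
(y,k,o)\mapsto
\begin{cases}
(G(y),\,k+1,\,o),&k<2^p-1,\\
(y_0,\,0,\,\text{first bit of }y),&k=2^p-1.
\end{cases}
\end{equation}
From any starting point, $o$ is correct forever once the second case has occurred twice.

Write \eqref{eq:restart} as a list of assignments, each of which sets a target register to a function $f$ of at most two other registers, its sources. First evaluate the gates of a circuit for \eqref{eq:restart}, including its outputs, into separate scratch registers, reading the value $2$ as $0$. Then copy the results to the registers holding $(y,k,o)$. Finally set each of $o_1,o_2,o_3$ to $1$ if $o=1$, and to $2$ otherwise.

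Replace each assignment by two instructions. The first gives the target a value different from both its current value and $f(\text{sources})$, and adds $1$ to each source. The second subtracts $1$ from each source and sets the target to $f$ of the restored sources. If the target already has that value, it adds $1$ to the target instead. Both instructions always change every register involved, and in succession they perform the assignment.

After the assignments, append three consecutive increments of each register in turn. These have no net effect on that register, and they give (a). Pad any instruction that involves fewer than three registers by incrementing spare registers. Three spares suffice, and they are included among the registers that receive the appended increments.

From any configuration the program reaches position $0$ within $P$ steps. Each later pass applies \eqref{eq:restart} once. The output registers are never sources or spares, so eventually at most one of them differs from the correct value at any time. Then $\chi\ip c\sigma\ge2-1=1$. There are at most $2^D$ configurations, so any configuration reached after $2^D$ or more steps recurs infinitely often. This proves (b).
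\end{proof}

\subsection{A bound on the iterates that holds in any order}
\label{subsec:bounded}

We need a form of the cycling theorem whose bound has polynomially many bits.

\begin{lemma}[Singly exponential cycling bound]
\label{lem:bounded}
Let $V\subset\mathbb R^D$ be a finite set of vectors of norm at most $R$. Suppose that $\dist(z,U)\ge h>0$ whenever $U$ is the span of a subset of $V$ and $z\in V\setminus U$. Let $C\ge0$ and $A\ge\max\{2,\,4(C+2R^2+R)/h\}$. If
\[
s_{t+1}=s_t+z_t,\qquad z_t\in V,\qquad \ip{s_t}{z_t}\le C
\]
at every step, then $\|s_t\|\le\|s_0\|+A^D$ for all $t$.
\end{lemma}

\begin{proof}
Put $\Lambda=\|s_0\|^2+A^{2D}$. We show by induction that
\begin{equation}
\label{eq:invariant}
\dist(s_t,U)^2+A^{2\dim U}\le\Lambda
\end{equation}
for every span $U$ of a subset of $V$. The case $U=\{0\}$ gives the lemma, and \eqref{eq:invariant} is clear for $t=0$.

Suppose that \eqref{eq:invariant} holds at $s$ for all $U$, but fails at the next point $s'=s+z$ for some $U$ of dimension $k$. Then $z\notin U$. Write $z=\Pi_Uz+\delta\nu$, where $\Pi_U$ is the orthogonal projection, $\nu\perp U$ is a unit vector, and $h\le\delta\le R$. Put $\alpha=\ip{s'}\nu$ and $U'=U+\mathbb Rz$. Since $\dist(s',U')=\dist(s,U')$,
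\[
\Lambda-A^{2k}<\dist(s',U)^2=\alpha^2+\dist(s,U')^2\le\alpha^2+\Lambda-A^{2k+2}.
\]
Hence $|\alpha|>A^{k+1}/2$. Moreover,
\[
0<\dist(s',U)^2-\dist(s,U)^2=2\alpha\delta-\delta^2,
\]
so $\alpha>0$. The same identity and $\|s\|^2\le\Lambda$ give
\[
\|\Pi_Us\|^2=\|s\|^2-\dist(s,U)^2\le A^{2k}+2\alpha\delta.
\]
Using $R\sqrt{2\alpha\delta}\le R^2+\alpha\delta/2$, we obtain
\[
\ip sz\ge(\alpha-\delta)\delta-R\|\Pi_Us\|
\ge\frac{\alpha\delta}2-2R^2-RA^k
>\Big(\frac{hA}4-2R^2-R\Big)A^k\ge C.
\]
This contradicts the hypothesis on the step.
\end{proof}

\subsection{An energy that separates computation from repair}
\label{subsec:energy}

Fix the program of Lemma~\ref{lem:program}. Let $\sigma_0$ be the configuration in which the position and all registers are $0$. A \emph{repair vector} is a difference of two distinct basis vectors from the same block. A \emph{move} is an instruction vector or a repair vector. There are polynomially many moves, and adding a move to a state gives a state.

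Define, in this order,
\begin{equation}
\label{eq:constants}
\begin{gathered}
H=\frac{25\theta}{\eta},\qquad B=\lceil H\rceil+16,\qquad A=17B\cdot3^D,\qquad X=3A^D+32B,\\
Q=20X,\qquad g=Q^{-4D},\qquad N=2^D\Big(\frac{2DX^2}{g}+1\Big).
\end{gathered}
\end{equation}
All these numbers have polynomial bit length. Number the coordinates $1,\dots,D$, and put
\[
r_i=1+Q^{-(D+i)},\qquad M=\operatorname{diag}(r_1,\dots,r_D),\qquad \ip uv_M=\ip{Mu}{Mv}.
\]
Since $1\le r_i^2\le1+3/Q\le2$, every move has $\|v\|_M\le4$, and also $\|c\|_M\le4$. The \emph{energy} of a state is
\[
E(\sigma)=\frac12\sum_{i=1}^Dr_i^2\,\sigma_i(\sigma_i-1).
\]
It is a nonnegative integer multiple of $g$, and it vanishes exactly on configurations. Call an instruction vector \emph{admissible} at $\sigma$ if $E(\sigma+v)\le E(\sigma)$. Call a repair vector admissible if $E(\sigma+v)<E(\sigma)$.

\begin{lemma}[Admissible moves must finish the computation]
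\label{lem:energy}
Every state has an admissible move. If a sequence of at least $N$ admissible moves stays in the region $\|\sigma-\sigma_0\|_M\le X$, then it ends at a configuration with $\chi\ip c\sigma\ge1$.
\end{lemma}

\begin{proof}
At a configuration, the next step of the program is admissible, and no other move is. Any other state has a block containing an entry at most $-1$ and an entry at least $1$. Moving one unit from the latter to the former is an admissible repair. This proves the first claim.

Call an admissible move \emph{neutral} if it leaves $E$ unchanged. It must then be an instruction vector. Put $d_i=\sigma_i$ if $v_i=1$, put $d_i=1-\sigma_i$ if $v_i=-1$, and put $d_i=0$ otherwise. Neutrality says that
\[
0=\sum_ir_i^2d_i=\sum_id_i+\sum_i2d_iQ^{-(D+i)}+\sum_id_iQ^{-2(D+i)}.
\]
The exponents $0$, $D+i$ and $2(D+i)$ are all distinct. In the given region, the coefficients of this polynomial in $1/Q$ are integers of absolute value at most $8(X+1)<Q-1$. A first nonzero coefficient would therefore dominate all later terms, so every $d_i$ is zero. Thus a neutral move only turns entries $0$ into $1$ and entries $1$ into $0$. It never touches an entry outside $\{0,1\}$.

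We next show that $2^D$ consecutive neutral moves can occur only at energy zero. They visit at most $2^D$ distinct states, so they contain a nonempty closed walk. The moves of this walk sum to zero. By \eqref{eq:instr}, the walk uses every position equally often, and hence touches every entry of the position block. These entries therefore lie in $\{0,1\}$ and exactly one equals $1$, so the positions are used in cyclic order.

Now fix a register. By Lemma~\ref{lem:program}(a), the walk, traversed twice, contains consecutive moves that shift a unit in this register's block from $\alpha$ to $\alpha+1$ and then from $\alpha'$ to $\alpha'+1$. The first move empties entry $\alpha$, so $\alpha'\ne\alpha$. Together the two moves touch all three entries of the block. Hence all entries of the state lie in $\{0,1\}$, and $E=0$.

In the given region, $E\le DX(X+1)\le2DX^2$. While $E$ is positive, any $2^D$ consecutive admissible moves lower it by at least $g$. The state is therefore a configuration after $N-2^D$ moves. All later moves are steps of the program, and Lemma~\ref{lem:program}(b) applies.
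\end{proof}

\noindent\emph{Interpretation.}
With equal weights, an energy gain in one coordinate could cancel a loss in another, and a bad order might circulate among corrupted states. The small differences between the $r_i$ exclude these cancellations.

\subsection{Hardness of the final classifier}
\label{subsec:label}

Put $\kappa=g/(2B)$ and $\eps=g/(100NBX)$. These choices give
\begin{equation}
\label{eq:small}
\eps B\le1,\qquad (N+1)\eps^2B<\frac\kappa2,\qquad 17\eps^2BX<\frac\kappa2,\qquad \eps X+\eps^2B\le\frac1{100}.
\end{equation}
Let $b_v=E(\sigma_0+v)$ for an instruction vector, and $b_v=E(\sigma_0+v)+g$ for a repair vector. The entries of $\sigma_0+v$ lie in $\{-1,0,1,2\}$, so $0\le b_v\le16$. The training set has one example for each move:
\begin{equation}
\label{eq:data}
z_v=\tfrac15\big(Mv,\ \eps a_v\big)\in\mathbb Q^{D+1},\qquad a_v=H+b_v\in[0,B].
\end{equation}
Each example has at most nine nonzero entries and norm at most $\sqrt{17}/5<1$. We have $a_v>0$ except possibly when $v$ is the program step $v_0$ out of $\sigma_0$. Hence the vector $(Mv_0,L)$ separates the data for large $L$.

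Write the weight vector as
\begin{equation}
\label{eq:w}
w=\tfrac\eta5\big(M(\sigma-\sigma_0),\ \tau/\eps\big).
\end{equation}
Then $w=0$ corresponds to $(\sigma,\tau)=(\sigma_0,0)$. An update on $z_v$ adds $v$ to $\sigma$ and $\eps^2a_v$ to $\tau$. Moreover,
\begin{equation}
\label{eq:margin}
\tfrac{25}\eta\big(\ip w{z_v}-\theta\big)=F_v(\sigma)-(1-\tau)a_v,
\qquad F_v(\sigma):=\ip{\sigma-\sigma_0}v_M+b_v .
\end{equation}
Expanding the energy gives
\[
E(\sigma+v)-E(\sigma)=\ip{\sigma-\sigma_0}v_M+E(\sigma_0+v).
\]
Consequently $F_v(\sigma)\in g\mathbb Z$, and $v$ is admissible exactly when $F_v(\sigma)\le0$.

The answer will be read from $\psi(\sigma):=\ip{\sigma-\sigma_0}c_M$. Since $\sigma_0$ vanishes on the support of $c$, every configuration satisfies $|\psi(\sigma)-\ip c\sigma|\le9/Q\le1/2$.

\begin{proposition}[Passage through the critical window]
\label{prop:window}
Consider any sequence of updates on violated examples \eqref{eq:data}. Suppose that it starts from a state with $\|\sigma-\sigma_0\|_M\le X-A^D$ and from $\tau\in[-1,1/2]$. Then, at all times:
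\begin{enumerate}[label=(\alph*), leftmargin=*]
\item $\|\sigma-\sigma_0\|_M$ exceeds its initial value by at most $A^D$;
\item if $\tau<1$, some example is violated;
\item if $\tau\ge1-\kappa/2$, then $\sigma$ is a configuration and $\chi\psi(\sigma)\ge1/2$;
\item $\tau\le1+\eps^2B$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The value $\tau$ never decreases, so every update satisfies
\[
\ip{\sigma-\sigma_0}v_M\le H-\tau a_v\le2B.
\]
Let $v_1,\dots,v_k,v$ be linearly independent moves. The squared distance from $v$ to the span of the others is a ratio of Gram determinants. The numerator is a positive integer, and the denominator is at most $8^k$ by Hadamard's inequality. The distance is therefore at least $3^{-D}$, and applying $M$ cannot decrease it. Apply Lemma~\ref{lem:bounded} to $s=M(\sigma-\sigma_0)$ with $R=4$, $C=2B$ and $h=3^{-D}$. Its condition on $A$ holds because $8B+144\le17B$.

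(b) Lemma~\ref{lem:energy} gives a move with $F_v(\sigma)\le0$. For $\tau<1$, the right side of \eqref{eq:margin} is then nonpositive. If $\theta=1$ it is negative, because $a_v\ge H>0$. In both cases $z_v$ is violated.

(c) Once $\tau\ge1-\kappa$, a violated example satisfies $F_v(\sigma)\le\kappa B=g/2$. Since $F_v(\sigma)\in g\mathbb Z$, its move is admissible. Each update raises $\tau$ by at most $\eps^2B$. By \eqref{eq:small}, more than $N$ updates separate the first time at which $\tau\ge1-\kappa$ from any time at which $\tau\ge1-\kappa/2$. The claim follows from (a) and Lemma~\ref{lem:energy}.

(d) If $\tau>1$, then $E(\sigma)=0$ by (c), so $F_v(\sigma)\ge0$ for every move. By \eqref{eq:margin}, a violated example must then have $a_v=0$, and $\tau$ cannot increase further.
\end{proof}

\begin{theorem}[The learned label is \PSPACE-complete in every order]
\label{thm:label}
Let $\theta\in\{0,1\}$ and let $\eta>0$ be rational. From $\xi$ one can construct, in polynomial time, a linearly separable dataset and a test point $x_*$ such that the output $w$ of every run satisfies
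\[
\chi\ip w{x_*}\ge\eta/50 .
\]
All points lie in the unit ball and have at most nine nonzero entries. Consequently, for each fixed $\theta$ and $\eta$, it is \PSPACE-complete to decide whether some run on a separable dataset labels a test point positively. The problem remains hard under the promise that all runs give the same label.
\end{theorem}

\begin{proof}
Take the data \eqref{eq:data} and $x_*=\frac15(Mc,0)$. Every run is finite by \eqref{eq:novikoff}. By Proposition~\ref{prop:window}(b), it ends with $\tau\ge1$. Part (c) then gives
\[
\chi\ip w{x_*}=\tfrac\eta{25}\,\chi\psi(\sigma)\ge\eta/50.
\]

For membership, separability is a linear feasibility problem. A separable rational dataset therefore has a separator of polynomial bit length, and its margin is at least inverse exponential in the size of the dataset. By \eqref{eq:novikoff}, the number of updates on each example fits in polynomial space. A nondeterministic machine can guess a run while storing only these counts, and $\textsf{NPSPACE}=\PSPACE$ \cite{Savitch}.
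\end{proof}

\paragraph{Takeaway (the role of the kink).}
During the simulation, the margin violation in \eqref{eq:margin} is exponentially small, yet it produces the full update $\eta z_v$. This is why the simulated configuration stays exact for exponentially many steps.

\begin{remark}[Larger batches]
Suppose that training starts from \eqref{eq:w} with $(\sigma,\tau)=(\sigma_0,1-\kappa)$ instead of from zero. Then at most one example is violated at any time, and more than $2^D$ program steps occur before $\tau$ reaches $1$. Averaging over batches of $b$ distinct examples only replaces $\eta$ by $\eta/b$. With this initialization, hardness therefore holds for every batch size, including the full batch.
\end{remark}

\subsection{Why a coarse approximation does not help}
\label{subsec:angle}

In Theorem~\ref{thm:label}, the last coordinate of $w$ is exponentially large, so the answer has little effect on $w/\|w\|$. One more example makes the answer change the direction by a constant angle.

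\begin{theorem}[Hardness of the learned direction]
\label{thm:angle}
Let $\theta\in\{0,1\}$ and let $\eta>0$ be rational. From $\xi$ one can construct, in polynomial time, a linearly separable dataset and a test point $x_*\ne0$ such that the output $w$ of every run satisfies
\[
\chi\,\frac{\ip w{x_*}}{\|w\|\,\|x_*\|}\ge\frac1{10}.
\]
For the perceptron, the data can be taken in the unit ball.
\end{theorem}

\begin{proof}
Append a zero coordinate to the examples \eqref{eq:data}, and add the example
\[
z_\dagger=\tfrac15\big(-4B\,Mc,\ -1/\eps,\ 1/\eps\big).
\]
The data remain separable, because only $z_\dagger$ uses the new coordinate. Write
\[
w=\tfrac\eta5\big(M(\sigma-\sigma_0),\ \tau/\eps,\ k/\eps\big).
\]
An update on $z_\dagger$ maps $(\sigma,\tau,k)$ to $(\sigma-4Bc,\,\tau-1,\,k+1)$. The vector $c$ sums to zero in each block, so $\sigma$ remains a state. We also have
\begin{equation}
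\label{eq:dagger}
\tfrac{25}\eta\big(\ip w{z_\dagger}-\theta\big)=\frac{k-\tau}{\eps^2}-4B\psi(\sigma)-H.
\end{equation}

Divide a run into segments on which $k$ is constant. We check that Proposition~\ref{prop:window} applies to each segment with $k\le2$. This is clear for $k=0$. While $\|\sigma-\sigma_0\|_M\le X$, we have $|4B\psi(\sigma)+H|\le17BX$. By \eqref{eq:small} and \eqref{eq:dagger},
\begin{equation}
\label{eq:trigger}
z_\dagger\text{ is violated if }\tau\ge k+\kappa/2,\quad\text{and only if }\tau\ge k-\kappa/2.
\end{equation}
The segments $k=0$ and $k=1$ can thus be left only when $0\le\tau\le1+\eps^2B$. The next segment then starts with $\tau\in[-1,1/2]$. Each segment raises $\|\sigma-\sigma_0\|_M$ by at most $A^D$, and each update on $z_\dagger$ raises it by at most $16B$. Since $2A^D+32B=X-A^D$, the hypotheses hold in turn for $k=1$ and $k=2$.

By Proposition~\ref{prop:window}(b), the run can stop only when $\tau\ge1$. We consider the three segments.
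\begin{itemize}[leftmargin=*]
\item If $k=0$ and $\tau\ge1$, then $z_\dagger$ is violated by \eqref{eq:trigger}. The run cannot stop in this segment.
\item If $k=1$, then $z_\dagger$ can be violated only when $\tau\ge1-\kappa/2$, and there $\chi\psi(\sigma)\ge1/2$. For $\chi=-1$, the value \eqref{eq:dagger} is then at least $-B+2B-H>0$, so the run stays in this segment. For $\chi=1$ and $\tau\ge1$, the value is at most $-2B$, so the run cannot stop in this segment.
\item If $k=2$, then $z_\dagger$ is never violated, by \eqref{eq:trigger} and Proposition~\ref{prop:window}(d).
\end{itemize}
Every run therefore ends with $2k-3=\chi$ and $1\le\tau\le1+\eps^2B$. By \eqref{eq:small}, the vector $5\eps w/\eta$ is within $1/100$ of $(0,1,k)$. For $x_*=(0,-3,2)$, this gives
\[
\chi\,\frac{\ip w{x_*}}{\|w\|\,\|x_*\|}\ge\frac{1-\sqrt{13}/100}{\sqrt{13}\,(\sqrt5+1/100)}>\frac1{10}.
\]
When $\theta=0$, multiplying all examples by a positive constant only rescales every run. This proves the last claim.
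\end{proof}

\subsection{Regularization and decaying step sizes}
\label{subsec:pegasos}

The preceding datasets contain numbers with many bits. For regularized training, small integers suffice. Pegasos \cite{Pegasos}, without its optional projection, minimizes
\[
\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\max\{0,1-\ip w{z_i}\}
\]
by starting from $w_1=0$, drawing independent uniform indices $i_t$, and setting
\[
w_{t+1}=\Big(1-\frac1t\Big)w_t+\frac1{\lambda t}\,\mathbf 1\{\ip{w_t}{z_{i_t}}<1\}\,z_{i_t}.
\]

\begin{theorem}[Hardness for a strongly convex objective]
\label{thm:pegasos}
From $\xi$ one can construct, in polynomial time, a dataset and a test point $x_*$ with entries in $\{-1,0,1,2\}$, a parameter $\lambda$ with $1/\lambda$ polynomially bounded, and a time $T$ written in binary, such that
\[
\Pr\big[\chi\ip{w_T}{x_*}>0\big]\ge4/5.
\]
\end{theorem}

\begin{proof}
Include the example $(v,2)$ for each instruction vector $v$. Add copies of $(\sigma_0,2)$ until they form nine tenths of the $n$ examples. Put $K=n(D+3)$, $\lambda=1/K$ and $x_*=(c,0)$.

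The vector $u_t=\lambda t\,w_{t+1}$ is the sum of the violated examples drawn up to step $t$. For $t\ge1$, an example $z$ is violated at step $t+1$ exactly when $\ip{u_t}z<t/K$. With probability $9/10$, the first step gives $u_1=(\sigma_0,2)$.

Suppose that $u_t=(\sigma,2k)$ at time $t=4(k-1)K+1$, where $\sigma$ is a configuration. The example for the next program step has inner product $4k-4$ with this vector. Every other example has inner product at least $4k-3$. During the next $K$ draws we have $4k-4<t/K\le4k-3$, so the correct example is the only violated one until it is drawn. The probability that all $K$ draws miss it is at most $e^{-K/n}$.

Once it is drawn, $u_t$ becomes $(\sigma',2k+2)$, where $\sigma'$ is the successor of $\sigma$. All inner products are then at least $4k$, so no example is violated while $t\le4kK$. This restores the hypothesis with $k+1$ in place of $k$.

Take $T=4K\cdot2^D+2$. With probability at least $9/10-2^De^{-D-3}\ge4/5$, the vector $u_{T-1}$ contains the configuration reached after $2^D$ program steps. Lemma~\ref{lem:program}(b) completes the proof.
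\end{proof}

\section{Implications}
\label{sec:implications}

An implicit-bias theorem usually replaces a training trajectory by a condition that can be checked directly, such as the optimality conditions of a margin problem. Specific forms of regularization are known to fail as such descriptions in other models \cite{DFKL,VS}. For the hinge loss, the theorems above exclude every efficiently checkable description, under a standard complexity assumption.

\begin{corollary}[No certificates for the learned separator]
\label{cor:certificates}
Fix $\theta$ and $\eta$. Suppose that a polynomial-time verifier accepts, for every separable dataset in the unit ball, at least one pair consisting of a vector and a certificate, both of polynomial length. Suppose also that every accepted vector is within distance $\eta/100$ of the output of some run. Then $\textsf{NP}=\PSPACE$. For the perceptron, the same conclusion holds if accepted vectors are nonzero and within angle $1/20$ of an output.
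\end{corollary}

\begin{proof}
Construct the instance of Theorem~\ref{thm:label}, or that of Theorem~\ref{thm:angle} for the second claim. Every accepted vector gives $x_*$ the label $\chi$. A nondeterministic machine can guess an accepted pair and check that this label is positive.
\end{proof}

The smooth losses $\beta^{-1}\log(1+e^{-\beta\ip wz})$ converge uniformly to the perceptron loss as $\beta\to\infty$. Each is a rescaled logistic loss, so gradient descent with small steps selects the maximum-margin direction \cite{Soudry}. Theorem~\ref{thm:angle} shows that no comparably tractable rule describes the perceptron, at any step size or in any order, unless $\textsf{P}=\PSPACE$.

These are worst-case results in exact arithmetic. The separable instances have exponentially small margin. This is unavoidable for fixed $\eta$, because by \eqref{eq:novikoff} a polynomial ratio $R/\gamma$ lets one simulate a run in polynomial time. For $\theta=1$, Theorem~\ref{thm:angle} uses one example of large norm, and we do not prove constant-angle hardness inside the unit ball. In Theorem~\ref{thm:pegasos}, the test score has order $1/(\lambda T)$, which is consistent with the convergence of Pegasos.

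\section{Conclusion}

The computational power of gradient descent on the hinge loss does not depend on an adversarial choice of example order. A separable training set can force every order, starting from zero and with any prescribed step size, to carry out the same polynomial-space computation and record its answer in the final classifier. Finding some separator is a linear program, while predicting the one that SGD or the perceptron returns is \PSPACE-complete.

\end{document}
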